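\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root Threshold for the Bribery of Voting Power\\ in Delegative Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Angelo, Delfaraz and Gilbert showed that it is hard to find the changes of delegations that best increase a voter's power in liquid democracy. We ask how many votes must be redirected before power can move at all. Consider $n$ voters of weight one and a quota $q>n/2$. We prove that, in every delegation forest, redirecting $k$ votes changes the total delegative Shapley-Shubik index of any set of voters by $O((k/\sqrt n)^{1/5})$. The threshold $\sqrt n$ is sharp: if $k$ and $n-q$ both grow faster than $\sqrt n$, there are elections in which $k$ votes hand almost all of the power from one group to another. For a single voter, the Shapley-Shubik index changes by at most $2k/q$ and the Banzhaf measure by at most $2k/\sqrt q$. The upper bounds extend to positive integer weights, with a dependence on the largest weight, and we obtain a similar bound for changes of the quota.
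\end{abstract}

\section{Introduction}

In a Weighted Voting Game (WVG), a coalition wins when its weight reaches a quota. Power is a discontinuous function of the weights in such a game, and one vote can turn an equal partner into a dictator. This is a concern for liquid democracy, where votes travel along delegation chains and may accumulate on a few casting voters, called gurus.

Zhang and Grossi~\cite{ZG} introduced \emph{Delegative Simple Games} (DSGs) to measure power in this setting. All voters are players, and a vote counts for a coalition only if the whole chain that carries it belongs to the coalition. D'Angelo, Delfaraz and Gilbert~\cite{DDG} studied a briber who modifies delegations in order to change a voter's power in a DSG. They proved that the briber's problems are computationally hard, and found that receiving a delegation can make a voter weaker. Their results do not say how large the effect of a small bribe can be.

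\begin{exmp}\label{ex}
Two parties have $n/2$ members each, all of weight one, and the quota is $n/2+1$. In each party, everybody delegates directly to the leader. In the WVG played by the two leaders, each has Shapley-Shubik index $1/2$. If one member changes sides, these indices become $1$ and $0$. In the DSG, the leader of the larger party can do without her rival only when every one of her followers is in the coalition. The defection therefore has almost no effect on her power.
\end{exmp}

Is the stability in Example~\ref{ex} a feature of all DSGs? A delegation forest can contain blocs of every size, nested to any depth, and it could be designed so that a few votes tip the balance. We show that there is a universal limit to such designs, and we locate it.

\paragraph{Our contribution.}
We charge the briber for the number $k$ of votes that she redirects, counting those carried by the bribed voters. The following statements concern $n$ voters of weight one and a quota $q>n/2$.

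Our main result, Theorem~\ref{thm:main}, is that the vector of delegative Shapley-Shubik indices moves by $O((k/\sqrt n)^{1/5})$ in $\ell_1$ norm. Hence $o(\sqrt n)$ votes change the share of every set of voters by $o(1)$. Nothing is assumed about the number of gurus, the votes that they accumulate or the length of the chains. Conversely, when $k/\sqrt n$ and $(n-q)/\sqrt n$ tend to infinity, $k$ votes can raise the share of a set from $o(1)$ to $1-o(1)$ (Theorem~\ref{thm:lower}). The threshold is thus $\sqrt n$, with no logarithmic gap. We do not claim that the exponent $1/5$ is optimal.

Individuals are harder to help than groups. The Shapley-Shubik index of one voter changes by at most $2k/q$, so a constant gain costs a linear number of votes. Her Banzhaf measure changes by at most $2k/\sqrt q$ (Theorem~\ref{thm:single}). Lastly, raising the quota by $o(\sqrt{n-q})$ moves the Shapley-Shubik vector by $o(1)$ (Theorem~\ref{thm:quota}). We prove all upper bounds for positive integer weights, with an explicit dependence on the largest weight.

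\section{Related Work}

Kling et al.~\cite{Kling} applied classical power indices to the gurus of the German Pirate Party. DSGs and their Banzhaf measure are due to Zhang and Grossi~\cite{ZG}. The closest work to ours is~\cite{DDG}, which considers the Shapley-Shubik index as well. Both papers study the direction in which a voter's power moves when one delegation changes. We know of no earlier nontrivial bound on the size of the move that holds for all forests. Other measures of power in liquid democracy were proposed by Colley, Delemazure and Gilbert~\cite{CDG} and by Grossi et al.~\cite{Grossi}. The latter require as an axiom that moving a delegation from one guru to another leave third parties unaffected. In a DSG such a move can affect every voter, and we bound the sum of these effects. The complexity of other bribery and control problems on delegation graphs is studied in~\cite{AH,Bentert}.

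For WVGs, Zuckerman et al.~\cite{Zuck} and Zick et al.~\cite{Zick} examined how power reacts to the quota. Neyman~\cite{Neyman} proved that the Shapley-Shubik index is close in $\ell_1$ to the normalized weights when every weight is small compared with both the quota and its complement. Kurz~\cite{Kurz} investigated quantitative statements of this kind. Neyman's theorem yields stability by identifying a limit. We cannot proceed in that way, because a guru may control most of the weight and power may be far from proportional to it.

Our proofs borrow several classical ideas. We represent the Shapley value with independent random times, as in Owen's multilinear extension~\cite{Owen}. Lemma~\ref{lem:level} uses the random-order argument behind the inequalities of Lubell~\cite{Lubell} and Bollob\'as~\cite{Boll}. Related anti-concentration bounds for polynomials with nonnegative coefficients appear in~\cite{FKS}. The statistic $Q$ in the Appendix, which compares a cluster with its boundary, is a signed version of one used in percolation by Aizenman, Kesten and Newman~\cite{AKN}. Splitting a step function into smooth bumps at all scales is a standard device of harmonic analysis.

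\section{Preliminaries}

All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Delegative simple games}

The voters form a set $V=\{1,\dots,n\}$. Voter $i$ has a positive integer weight $w_i$. We write $\omega(C)=\sum_{i\in C}w_i$, $W=\omega(V)$ and $w_{\max}=\max_i w_i$. The quota $q$ is an integer in $(W/2,W]$. A delegation function $d:V\to V$ has $d(i)=i$ if $i$ is a guru, and $d(i)=j$ if $i$ delegates to $j$. As in~\cite{DDG}, delegations are acyclic, so they form a forest rooted at the gurus. An election is a triple $\cE=\langle\omega,d,q\rangle$. We let anyone delegate to anyone, so our upper bounds also hold when a social network restricts the delegations.

The \emph{chain} $c_d(v)$ is the set of voters on the path from $v$ to her guru, both included. The subtree of $i$ is $T_d(i)=\{v: i\in c_d(v)\}$. A set of voters is \emph{closed} if it contains the chain of each of its members. The \emph{active set} and the \emph{boundary} of a coalition $C$ are
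\[
S(C)=\{v: c_d(v)\subseteq C\},\qquad \partial(C)=\{v: c_d(v)\setminus C=\{v\}\}.
\]
The boundary consists of the inactive voters who are gurus or delegate to an active voter. It is thus determined by the active set. A coalition has active set $S$ if and only if it contains $S$ and avoids the corresponding boundary. Let $\gamma_d(C)=\omega(S(C))$. The DSG of $\cE$ is
\[
\nu_\cE(C)=\one[\gamma_d(C)\ge q].
\]

\subsection{Power measures}

Let $\Psi:2^V\to\mathbb R$, and let $\E_p$ and $\PP_p$ refer to a coalition $C$ that contains each voter independently with probability $p$. The Shapley value of $i$ is
\[
Sh_i(\Psi)=\int_0^1\big(\E_p[\Psi\mid i\in C]-\E_p[\Psi\mid i\notin C]\big)\,dp,
\]
and her Banzhaf value is the integrand at $p=1/2$~\cite{Owen}. For $\Psi=\nu_\cE$, these are the delegative Shapley-Shubik index $DS_i(\cE)$ and the delegative Banzhaf measure $DB_i(\cE)$. For $P\subseteq V$ we write $DS_P=\sum_{i\in P}DS_i$.

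We mostly use the following equivalent description. Voters leave at independent exponential times $\tau_i$ of mean one, and $C_t=\{i:\tau_i>t\}$. The order of departure is uniform, so $Sh_i(\Psi)$ is the expected value of
\[
\nabla_i\Psi(C):=\Psi(C)-\Psi(C\setminus\{i\})
\]
at the coalition present just before $i$ leaves. Consequently,
\begin{equation}\label{eq:basic}
\sum_i Sh_i(\Psi)=\Psi(V)-\Psi(\emptyset),\qquad
\|Sh(\Psi)\|_1\le \E\big[\text{total variation of } t\mapsto\Psi(C_t)\big].
\end{equation}
Moreover, $DS_P$ is the probability that the \emph{pivot}, whose departure makes $C_t$ losing, belongs to $P$. Throughout, $u=u(t)=e^t-1$ denotes the odds that a given voter has left by time $t$.

\subsection{The cost of a bribery}

The budget in~\cite{DDG} counts modified delegations. Since one delegation may carry most of the weight, we count the weight that is moved.

\begin{definition}[Redirected weight]
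Let $\cE=\langle\omega,d,q\rangle$ and $\cE'=\langle\omega,d',q\rangle$. The set $R$ of \emph{redirected voters} is the union of the subtrees $T_d(i)$ with $d(i)\ne d'(i)$. The \emph{redirected weight} is $k=\omega(R)$.
\end{definition}

A voter lies outside $R$ exactly when $d$ and $d'$ agree all along her chain. Hence $R$ is unchanged if $d$ and $d'$ are exchanged, and $V\setminus R$ is closed. The function $\gamma_0(C)=\omega(S(C)\setminus R)$ is the same in both elections, and
\[
\gamma_0\le\gamma_d,\ \gamma_{d'}\le\gamma_0+k.
\]

\section{Sensitivity of DB and DS for a Single Voter}

We begin with a briber who cares about one voter.

\begin{theorem}\label{thm:single}
If $\cE'$ is obtained from $\cE$ by redirecting weight $k$, then for every voter $i$,
\[
|DS_i(\cE)-DS_i(\cE')|\le \frac{2k\,w_{\max}}{q},\qquad
|DB_i(\cE)-DB_i(\cE')|\le 2k\sqrt{\frac{w_{\max}}{q}}.
\]
\end{theorem}

To prove it, we show that the active weight does not concentrate on any large value.

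\begin{lemma}\label{lem:level}
Let $F$ be one of the events $\{i\in C\}$ and $\{i\notin C\}$. For every integer $j\ge1$,
\[
\int_0^1\PP_p(\gamma_d=j\mid F)\,dp\le\frac{w_{\max}}{j},\qquad
\PP_{1/2}(\gamma_d=j\mid F)\le\sqrt{\frac{w_{\max}}{j}}.
\]
\end{lemma}

\begin{proof}
Consider the active sets $S$ of weight $j$ that are compatible with $F$. Let $a_S$ and $b_S$ count the voters other than $i$ in $S$ and in its boundary. Then $a_S+1\ge j/w_{\max}$ and
$\PP_p(\gamma_d=j\mid F)=\sum_S p^{a_S}(1-p)^{b_S}$.

Fix the status of $i$ according to $F$, and add the other voters in a uniformly random order. The active set equals $S$ at some moment if and only if the $a_S$ voters precede the $b_S$ voters. These events are disjoint, since nested sets of equal weight coincide. Therefore $\sum_S\binom{a_S+b_S}{a_S}^{-1}\le1$. The two claims follow from
\[
\binom{a+b}{a}\int_0^1p^a(1-p)^b\,dp=\frac1{a+b+1},\qquad
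\binom{a+b}{a}2^{-a-b}\le\binom{2a}{a}4^{-a}\le\frac1{\sqrt{a+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $\nu_0=\one[\gamma_0\ge q]$. The difference $\nu_\cE-\nu_0$ is the indicator of an event on which $q\le\gamma_d<q+k$. By Lemma~\ref{lem:level}, its Shapley value at $i$ is a difference of two numbers in $[0,kw_{\max}/q]$. Its Banzhaf value is a difference of two numbers in $[0,k\sqrt{w_{\max}/q}]$. The same holds for $\nu_{\cE'}-\nu_0$, and we conclude by the triangle inequality.
\end{proof}

Theorem~\ref{thm:single} also limits the paradox found in~\cite{DDG}. A voter who receives additional weight $k$ loses at most $2kw_{\max}/q$ of Shapley-Shubik power.

\begin{remark}
For unit weights, neither bound can be improved in general by more than a constant factor.

Suppose that everybody votes directly, and that $k<n-q$ voters then delegate to $i$. Insert $i$ into a random order of arrival of the others. She turns the coalition into a winning one if and only if she comes after at least $q-1$ voters and before the $q$-th direct voter, whose expected position is $qn/(n-k)$. So $DS_i$ rises from $1/n$ by $qk/(n(n-k))\ge k/(2n)$.

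Now let $n$ be large and odd, let $q=(n+1)/2$, and let everybody delegate directly to $i$. Redirect $k\le\sqrt n$ followers so that $k+1$ followers form a path. For $p=1/2$ and given $i\in C$, the active weight never increases, and it falls by at least $k/4$ on average. The number of active followers outside the path is an independent binomial variable, which takes each value in $[q-k-2,q-2]$ with probability $\Omega(1/\sqrt n)$. So $DB_i$ falls by $\Omega(k/\sqrt n)$.
\end{remark}

\section{Bribery of the Power Distribution}\label{sec:main}

We now let the briber act for an arbitrary set of voters, such as a party. Summing Theorem~\ref{thm:single} over a linear number of voters gives no information, even for $k=1$.

\subsection{Stability below the threshold}

\begin{theorem}\label{thm:main}
If $\cE'$ is obtained from $\cE$ by redirecting weight $k$, then
\[
\sum_{i\in V}|DS_i(\cE)-DS_i(\cE')|=O(\kappa^{1/5}),\qquad\text{where }\kappa=k\sqrt{w_{\max}/q}.
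\]
In particular, for unit weights the bound is $O((k/\sqrt n)^{1/5})$.
\end{theorem}

The two elections may have different pivots in almost every order, so we have to exploit cancellations. We cut the threshold function into smooth bumps and show that each bump has a small Shapley value.

Fix once and for all a smooth function $\varphi\ge0$ that vanishes outside $[1/2,1]$ and satisfies $\int\varphi(z)\,dz/z=1$. Let $N=q/(2w_{\max})$. Given a closed set $U$, define
\[
X(C)=\omega(S(C)\cap U),\qquad s_i=\omega(T_d(i)\cap U).
\]
We call $s_i$ the \emph{size} of $i$. On any chain, the members of $U$ have distinct positive integer sizes. Voters outside $U$ have size zero. A \emph{window of length} $\ell\ge1$ is an interval $I=(y,y+\ell]$, where $y$ is an integer and $y+1\ge q/2$. It contains at most $\ell$ integers. We abbreviate $\one[X\in I]$ to $\one_I$.

\begin{lemma}\label{lem:bump}
Let $U$ be closed, let $\eps\ge1$, and let $I=(y,y+2\eps]$ be a window. Let $\chi:2^V\to[0,1]$ depend only on the active set. Suppose that $\Gamma\ge2\eps$ satisfies $\beta:=\sqrt{2\Gamma\eps/N}\le1$, and that
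\begin{itemize}
\item[(i)] $\E[(\chi\one_I)(C_t)]\le\Gamma u(t)$ for all $t\ge0$;
\item[(ii)] $\sum_{i:\,s_i<\eps}|\nabla_i\chi(C)|\le\Gamma$ for all $C$.
\end{itemize}
Then $\Psi=\chi\cdot\varphi((X-y)/\eps)$ satisfies $\|Sh(\Psi)\|_1=O(\beta^{1/4})$.
\end{lemma}

The lemma is proved in the Appendix. Two effects are at work. At small times, the process is unlikely to be in the window, which is condition~(i). At larger times, it crosses the window in a period that is short compared with the time elapsed. Balancing these two effects produces the square root.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=\kappa^{1/5}$. The sum to be bounded is at most $2$, so we may assume $k\ge1$ and $\theta\le1/2$. Then $k\le q/2$. The function $\nu^+=\one[\gamma_0+k\ge q]$ is the same for both elections. It therefore suffices to prove $\|Sh(\nu^+-\nu_\cE)\|_1=O(\theta)$.

\emph{The decomposition.}
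Let $Y=\omega(R\setminus S)\in[0,k]$ be the inactive redirected weight, and set
\[
x_0=\gamma_d-q+1,\qquad x_1=x_0+Y=\gamma_0+k-q+1.
\]
For an integer $x$ we have $\one[x\ge1]=\int_0^\infty\varphi(x/\eps)\,d\eps/\eps$, and the integrand vanishes for $\eps<1$. Let $\eta(z)=\min(1,\max(0,z-1))$ and $\chi_\eps=\eta(Y/(\theta\eps))$. Since $\chi_\eps=0$ for $\eps\ge k/\theta$,
\begin{equation}\label{eq:decomp}
\nu^+-\nu_\cE=\Phi+\int_1^{k/\theta}\chi_\eps\big(\varphi(x_1/\eps)-\varphi(x_0/\eps)\big)\frac{d\eps}{\eps},
\end{equation}
where
\[
\Phi=\int_0^\infty(1-\chi_\eps)\big(\varphi(x_1/\eps)-\varphi(x_0/\eps)\big)\frac{d\eps}{\eps}.
\]

\emph{The term $\Phi$.}
Define $f(z)=\int_{1/2}^\infty(1-\eta(1/\zeta))\varphi(z/\zeta)\,d\zeta/\zeta$. This is a fixed smooth function, equal to $0$ for $z\le1/4$ and to $1$ for $z\ge1$. Let $z=0$ if $x_1\le0$. Otherwise let $z=\theta x_1/Y$, with the value $+\infty$ if $Y=0$. We claim that
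\[
\Phi=f(z)-f(z-\theta).
\]
Both sides vanish if $x_1\le0$ or $Y=0$. In the remaining case, substitute $\eps=Y\zeta/\theta$.

As voters leave, $x_1$ does not increase and $Y$ does not decrease, so $z$ is monotone. The total variation of $\Phi(C_t)$ is thus at most $\int|f'(z)-f'(z-\theta)|\,dz\le\theta\int|f''|$. By~\eqref{eq:basic}, $\|Sh(\Phi)\|_1=O(\theta)$.

\emph{The bumps.}
Fix $\eps\in[1,k/\theta]$ and put $\Gamma=3k/\theta\ge2\eps$. We apply Lemma~\ref{lem:bump} to $\chi_\eps\varphi(x_0/\eps)$ with $U=V$ and $y=q-1$, and to $\chi_\eps\varphi(x_1/\eps)$ with $U=V\setminus R$ and $y=q-k-1$. In both cases,
\[
\beta^2=2\Gamma\eps/N\le12\kappa^2/\theta^2=12\theta^8\le1.
\]

For~(i), note that some voter of $R$ has left by time $t$ with probability at most $ku$. If none has left, every inactive $v\in R$ satisfies $c_d(v)\cap U\not\subseteq C_t$. By Lemma~\ref{lem:window}(d) in the Appendix, the probability that this holds for $v$ while $X\in I$ is at most $2\eps u$. Since $\chi_\eps\le\min(1,Y/(\theta\eps))$, we get
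\[
\E[\chi_\eps\one_I]\le ku+\frac{k\cdot2\eps u}{\theta\eps}\le\Gamma u.
\]

For~(ii), the voters of $R$ contribute at most $|R|\le k$. Any other voter $i$ belongs to $U$ and satisfies $|\nabla_i\chi_\eps|\le\omega(T_d(i)\cap R)/(\theta\eps)$. Each chain contains fewer than $\eps$ members of $U$ of size less than $\eps$. The sum in~(ii) is therefore at most $k+k/\theta\le\Gamma$.

By linearity, the Shapley value of the integral in~\eqref{eq:decomp} has $\ell_1$ norm
\[
O\Big(\int_1^{k/\theta}(2\Gamma\eps/N)^{1/8}\,\frac{d\eps}{\eps}\Big)=O\big((12\theta^8)^{1/8}\big)=O(\theta).\qedhere
\]
\end{proof}

\subsection{Takeovers above the threshold}

A \emph{broom} consists of a delegation path ending at a guru, called the \emph{handle}, and of voters called \emph{bristles}. The bristles delegate to the handle voter who is farthest from the guru. When any handle voter leaves, all bristles become inactive.

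\begin{theorem}\label{thm:lower}
Let all weights be one, and let $x$ be an integer with $\sqrt n\le x\le(n-q)/4$. There are elections $\cE$ and $\cE'$ with quota $q$ and redirected weight $2x$, and disjoint sets $P$ and $P'$, such that
\[
DS_P(\cE)\ge1-\frac{3\sqrt n}{x}\qquad\text{and}\qquad DS_{P'}(\cE')\ge1-\frac{3\sqrt n}{x}.
\]
The second inequality also holds if $\cE'$ is instead obtained from $\cE$ by raising the quota by $2x$.
\end{theorem}

\begin{proof}
Let $r=n-q+1$, so that a coalition loses if and only if at least $r$ voters are inactive. Let $m=\lceil\sqrt n\rceil\le x$. The election $\cE$ consists of:
\begin{itemize}
\item a small broom, with a handle $P$ of $m$ voters and $2x$ bristles;
\item a large broom, with a handle $P'$ of $x$ voters and $r-2x$ bristles;
\item $q-1-x-m$ voters who vote directly and have no followers.
\end{itemize}
As $q-1\ge n-q\ge4x$, there are at least $2x$ voters of the last kind. In $\cE'$, exactly $2x$ of them become bristles of the large broom.

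Consider two events. The first is that some voter of $P'$ leaves before all voters of $P$. It fails with probability $m/(m+x)\le2\sqrt n/x$. The second is that fewer than $x$ voters outside $P\cup P'$ leave before the first departure from $P$. The expected number of such voters is at most $n/(m+1)\le\sqrt n$, so this event fails with probability at most $\sqrt n/x$. Assume that both events occur.

In $\cE$, the large broom has $r-x$ members. Hence fewer than $r$ voters are inactive just before the first departure from $P$. Just after it, the $r$ bristles of the two brooms are inactive. So the pivot is in $P$.

In $\cE'$, fewer than $x$ voters are inactive just before the first departure from $P'$. Just after it, the $r$ bristles of the large broom are inactive. So the pivot is in $P'$. If the quota is raised by $2x$ instead, this last argument applies with $r-2x\ge x$ in place of $r$.
\end{proof}

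Let $\Delta(n,q,k)$ be the largest value of $|DS_P(\cE)-DS_P(\cE')|$ over all sets $P$ and all pairs of elections with $n$ voters of weight one, quota $q$ and redirected weight at most $k$.

\begin{corollary}\label{cor}
If $n/2<q\le n-52\sqrt n$ and $k\ge1$, then
\[
\Omega\big(\min(1,k/\sqrt n)\big)\le\Delta(n,q,k)\le O\big((k/\sqrt n)^{1/5}\big).
\]
For such quotas, $\Delta\to0$ if and only if $k/\sqrt n\to0$. Moreover, $\Delta\to1$ if both $k/\sqrt n$ and $(n-q)/\sqrt n$ tend to infinity.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, take $x=\lceil12\sqrt n\rceil$ in Theorem~\ref{thm:lower}. The power of $P'$ rises from at most $1/4$ to at least $3/4$. Move the $2x$ voters in $\lceil2x/k\rceil$ batches of at most $k$ voters. Some batch raises this power by at least $1/(2\lceil2x/k\rceil)$. For the last claim, take $x=\lfloor\min(k/2,(n-q)/4)\rfloor$.
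\end{proof}

\section{Quota Modification}

The same method applies to a manipulator who changes the quota and leaves the delegations alone.

\begin{theorem}\label{thm:quota}
Let $\cE'$ be obtained from $\cE$ by raising the quota from $q$ to $q+k\le W$, where $k\ge1$. Then
\[
\|DS(\cE)-DS(\cE')\|_1=O\Big(\big(k\sqrt{w_{\max}/(W-q)}\big)^{1/5}\Big).
\]
\end{theorem}

\begin{proof}
Let $\theta=(k\sqrt{w_{\max}/(W-q)})^{1/5}$, and assume $\theta\le1/2$. Set $x_1=\gamma_d-q+1$, $x_0=x_1-k$ and $Y\equiv k$. The right-hand side of~\eqref{eq:decomp} now equals $\nu_\cE-\nu_{\cE'}$, and the bound on $\Phi$ is unchanged.

For the bumps, take $U=V$ and $y\in\{q-1,q+k-1\}$. Condition~(ii) holds because $\chi_\eps$ is constant. All windows lie below $q+3k/\theta\le q+(W-q)/2$, so $X\in I$ implies that the inactive weight is at least $(W-q)/2$. Multiplying Lemma~\ref{lem:window}(d) by $w_v$ and summing over $v$ gives
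\[
\PP(X\in I)\cdot(W-q)/2\le2\eps uW.
\]
Thus~(i) holds with $\Gamma=4kW/(\theta(W-q))\ge2\eps$. Since $W<2q$, we have $\beta^2\le32\theta^8\le1$. Integrating over $\eps$ as before gives $O(\theta)$.
\end{proof}

For unit weights and $n-q=\Omega(n)$, Theorem~\ref{thm:lower} shows that the resulting threshold $\sqrt n$ is again sharp.

\section{Conclusion}

Under one person, one vote, liquid democracy can produce very large blocs, yet no delegation forest lets $o(\sqrt n)$ votes move a constant share of the delegative Shapley-Shubik power. Unless the quota is within $O(\sqrt n)$ of unanimity, some forests let any asymptotically larger number of votes move almost all of it.

Several questions remain open. Corollary~\ref{cor} locates the threshold but does not determine the order of $\Delta(n,q,k)$ below it, even for $k=1$. We have not determined the threshold for quotas very close to unanimity, nor the best dependence on $w_{\max}$. It would also be useful to compute, for a given forest, the least redirected weight that moves a prescribed share of power.

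\appendix
\begin{center}\Large Appendix\end{center}

\section{Deferred proofs from Section~\ref{sec:main}}

Fix a closed set $U$ and a window $I$ of length $\ell$. Let $J_i=\nabla_iX=\omega(S\cap T_d(i)\cap U)$, so that $0\le J_i\le s_i$. For a function $F$ of the time and the coalition, write
\[
\langle F\rangle=\E\int_0^\infty F(t,C_t)\,dt.
\]
Present voters leave at rate one. Hence $\langle\sum_{i\in C}F_i\rangle$ is the expected sum, over all voters $i$, of the value of $F_i$ just before $i$ leaves. In particular, $Sh_i(\Psi)=\langle\nabla_i\Psi\rangle$.

The events $\{i\in S\}$ and $\{i\in\partial\}$ differ only in the status of $i$. So for every $t>0$ and every function $F$,
\begin{equation}\label{eq:flip}
\E\big[\one[i\in\partial]\,F(C_t)\big]=u\,\E\big[\one[i\in S]\,F(C_t\setminus\{i\})\big].
\end{equation}

We first collect four estimates on the passage of $X$ through the window.

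\begin{lemma}\label{lem:window}\leavevmode
\begin{itemize}
\item[(a)] The time $A=\int_0^\infty\one_I\,dt$ satisfies $\E A\le\ell/N$ and $\E A^2\le2(\ell/N)^2$.
\item[(b)] $\langle\one_I\sum_i\min(J_i,\ell)\rangle\le2\ell$.
\item[(c)] For deterministic measurable functions $\pi_i(t)\in[0,\delta]$,
\[
\Big\langle\one_I\,u^{-1}\sum_{i\in\partial}\pi_i\Big\rangle\le\delta+\Big\langle\one_I\sum_{i\in S}\pi_i\Big\rangle.
\]
\item[(d)] For every $v\in V$ and $t\ge0$, $\ \PP\big(X(C_t)\in I\text{ and }c_d(v)\cap U\not\subseteq C_t\big)\le\ell u$.
\end{itemize}
\end{lemma}

\begin{proof}
The process $X(C_t)$ is nonincreasing.

(a) A value in $I$ is at least $q/2$, so it is left at rate $|S\cap U|\ge N$. The time spent at that value is dominated by an exponential variable of rate $N$. Sum over at most $\ell$ values, using Minkowski's inequality for the second moment.

(b) The jumps of $X$ that start and end in $I$ add up to at most $\ell$. At most one other jump starts in $I$, and it contributes at most $\ell$.

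(c) By~\eqref{eq:flip}, the left-hand side equals $\langle\sum_{i\in S}\pi_i\one[X-J_i\in I]\rangle$. This is the expected sum of $\pi_i$ over the departures of active voters after which $X\in I$. All but at most one of them also have $X\in I$ beforehand.

(d) The case $t=0$ is trivial. If $c_d(v)\cap U\not\subseteq C_t$, the absent voter of $c_d(v)$ who is closest to the guru lies in $\partial\cap U$. By~\eqref{eq:flip}, the probability is at most
\[
u\,\E\sum_{i\in c_d(v)\cap U\cap S}\one[X-J_i\in I].
\]
The numbers $J_i$ in this sum are distinct integers, so at most $\ell$ terms are nonzero.
\end{proof}

Next we treat the voters of large size. No smoothness is needed for them.

\begin{lemma}\label{lem:heavy}
Let $\Psi$ depend only on the active set, with $|\Psi|\le\one_I$ and $\E|\Psi(C_t)|\le\Gamma u$ for all $t$. Assume $\Gamma\ge\ell$ and $\beta:=\sqrt{\Gamma\ell/N}\le1$. Let $\lambda\in[1,\ell]$ be an integer, and let $H=\{i:s_i\ge\lambda\}$. Then for every $\delta\in(0,1/2]$,
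\[
\sum_{i\in H}|Sh_i(\Psi)|=O\Big(\frac{\delta\ell}{\lambda}+\frac{\beta\ln(3e/\beta)}{\delta}\Big).
\]
\end{lemma}

\begin{proof}
Fix signs $\sigma_i\in\{-1,1\}$. Since $\nabla_i\Psi=0$ for inactive $i$, identity~\eqref{eq:flip} gives
\[
\sum_{i\in H}\sigma_iSh_i(\Psi)=\langle\Psi Q\rangle,\qquad\text{where } Q=\sum_{i\in H\cap S}\sigma_i-\frac1u\sum_{i\in H\cap\partial}\sigma_i.
\]
Let $K=|H\cap S|$ and $K'=|H\cap\partial|$. Put $u_0=\beta/\Gamma\le1/\ell$, define $t_0$ by $u(t_0)=u_0$, and let $a=a(t)=\delta\min(u,u_0)$. Both $a$ and $a/u$ are at most $\delta$. For $t>0$, define
\[
M_t^\pm=\prod_{i\in H\cap S}(1\pm a\sigma_i)\prod_{i\in H\cap\partial}(1\mp a\sigma_i/u),\qquad
\xi_t=\ln(1+M_t^++M_t^-).
\]
The variable $M^\pm_t$ is the likelihood ratio of $S(C_t)$ when each $i\in H$ is present with probability $(1\pm a\sigma_i)e^{-t}$ instead of $e^{-t}$. Hence $\E M_t^\pm=1$ and $\E e^{\xi_t}=3$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $\ln M_t^\pm\ge\pm aQ-a^2(K+K'/u^2)$. Therefore
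\begin{equation}\label{eq:split}
|\langle\Psi Q\rangle|\le\big\langle\one_I\,a(K+K'/u^2)\big\rangle+\big\langle|\Psi|\,\xi/a\big\rangle.
\end{equation}

\paragraph{The first term.}
Let $b=a+a/u\le2\delta$. By Lemma~\ref{lem:window}(c) with $\pi_i=(a/u)\one[i\in H]$, the first term of~\eqref{eq:split} is at most $\delta+\langle\one_I\,bK\rangle$.

To bound $K$, we show that enough active voters of $H$ still cause a large jump. Let
\[
h=h(t)=\min\big(\lambda,\,1+\lfloor1/(2u)\rfloor\big).
\]
Then $(h-1)u\le1/2$. Also $b/h\le3\delta/\lambda$. This is clear if $h=\lambda$. Otherwise $h\ge\max(1,1/(2u))$, and $b/h\le3a\le3\delta/\ell\le3\delta/\lambda$.

For each $i\in H$, choose a subtree $B_i\subseteq T_d(i)\cap U$ rooted at $i$, with at most $h$ voters and weight at least $h$. One can grow it voter by voter, because $s_i\ge h$ and all weights are at least one. The choice depends on $h$ but not on the coalition. Let $m_v$ be the number of $i\in H$ with $v\in B_i\setminus\{i\}$. Each such $i$ is among the $h-1$ voters who follow $v$ on her chain, and is active whenever $v$ is. Hence
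\[
m_v\le h-1,\qquad \sum_{v\in S}m_v\le(h-1)K.
\]
If $i\in H\cap S$ and $J_i<h$, then $B_i\not\subseteq S$, so $B_i\setminus\{i\}$ meets $\partial$. As $h\le\ell$, it follows that
\[
K\le\frac1h\sum_i\min(J_i,\ell)+\sum_{v\in\partial}m_v.
\]
Multiply by $\one_I\,b$ and integrate. Use Lemma~\ref{lem:window}(b) for the first sum, and Lemma~\ref{lem:window}(c) with $\pi_v=bum_v\le\delta$ for the second. We obtain
\[
\langle\one_I\,bK\rangle\le\frac{6\delta\ell}{\lambda}+\delta+\frac12\langle\one_I\,bK\rangle.
\]
The left-hand side is finite by Lemma~\ref{lem:window}(a). So the first term of~\eqref{eq:split} is $O(\delta\ell/\lambda)$.

\paragraph{The second term, for $t<t_0$.}
Let $p_t=\E|\Psi(C_t)|\le\Gamma u\le\beta\le1$. Jensen's inequality under the probability measure with density $|\Psi|/p_t$ gives $\E[|\Psi|\xi_t]\le p_t\ln(3/p_t)$, where both sides are zero if $p_t=0$. The function $z\ln(3/z)$ increases on $(0,1]$. Since $a=\delta u$ and $dt\le du$, these times contribute at most
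\[
\frac1\delta\int_0^{u_0}\Gamma\ln\frac3{\Gamma u}\,du=\frac{\beta\ln(3e/\beta)}{\delta}.
\]

\paragraph{The second term, for $t\ge t_0$.}
Here $a=\delta u_0$ is constant, and we claim that $M_t^\pm$ is a martingale in reversed time. For each $i\in H$, change the law of $\tau_i$ so that $\tau_i>t$ has probability $(1\pm a\sigma_i)e^{-t}$ for all $t\ge t_0$. This is possible because $a\le u_0$.

Let $t_1>\dots>t_j\ge t_0$. A possible value of $(S(C_{t_1}),\dots,S(C_{t_j}))$ is specified by separate conditions on the departure times. For $i\in S(C_{t_j})$, the time $\tau_i$ must lie in a given subinterval of $(t_j,\infty)$. For $i\in\partial(C_{t_j})$, the condition is $\tau_i\le t_j$. The other times are free. The likelihood ratio of the whole tuple is therefore $M^\pm_{t_j}$, which proves the claim.

Let $\xi^*=\sup_{t\ge t_0}\xi_t$. The maximal inequality for nonnegative martingales and right-continuity give $\PP(\xi^*>z)\le3e^{-z}$, so $\E(\xi^*)^2=O(1)$. By Cauchy--Schwarz and Lemma~\ref{lem:window}(a), these times contribute at most
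\[
\frac{\E[\xi^*A]}{\delta u_0}=O\Big(\frac{\ell}{\delta Nu_0}\Big)=O(\beta/\delta).
\]
Adding the three bounds and maximizing over the signs proves the lemma.
\end{proof}

It remains to treat the voters of small size. To first order, their effect on a smooth function of $X$ is proportional to their jumps. This lets us replace their signs by a common average. The first identity in~\eqref{eq:basic} then transfers their total contribution to the voters of large size.

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Let $\ell=2\eps$, $\rho=\beta^{1/4}$ and $\lambda=\lceil\rho\eps\rceil\le\ell$. Put $H=\{i:s_i\ge\lambda\}$ and $L=V\setminus H=\{i:s_i<\rho\eps\}$. Fix signs $\sigma_i$, and define
\[
\mu=\sum_{i\in L}J_i,\qquad Z=\frac1\mu\sum_{i\in L}\sigma_iJ_i,
\]
with $Z=0$ if $\mu=0$. The function $Z$ depends only on the active set, $|Z|\le1$, and
\begin{equation}\label{eq:cancel}
\sum_{i\in L}(\sigma_i-Z)J_i=0.
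\end{equation}
By~(i), both $\Psi$ and $Z\Psi$ satisfy the hypotheses of Lemma~\ref{lem:heavy} after division by the constant $\max\varphi$. Taking $\delta=\rho^2/2$ yields
\begin{equation}\label{eq:H}
\sum_{i\in H}\big(|Sh_i(\Psi)|+|Sh_i(Z\Psi)|\big)=O\big(\rho+\rho^2\ln(3e/\rho^4)\big)=O(\rho).
\end{equation}

We next bound the variation of $Z$. Every $J_v$ is monotone in the coalition. So when $i$ leaves, the numerator of $Z$ changes by at most $\nabla_i\mu$ in absolute value. It follows that $|\nabla_iZ|\le2\nabla_i\mu/\mu$ if $\mu>0$, while $\nabla_iZ=0$ if $\mu=0$. For $v\in U$, let $e_v=|c_d(v)\cap L|$. Sizes along this chain are distinct positive integers, so $e_v\le\eps$. Now
\[
\mu=\sum_{v\in S\cap U}w_ve_v,\qquad \sum_{i\in L}\nabla_i\mu=\sum_{v\in S\cap U}w_ve_v^2\le\eps\mu.
\]
Hence $\sum_{i\in L}|\nabla_iZ|\le2\eps\le\Gamma$.

Write $g(x)=\varphi((x-y)/\eps)$, and let $i\in L$. Since $J_i<\rho\eps\le\eps$, the function $g$ vanishes on $[X-J_i,X]$ unless $X\in I$. As $|g''|=O(\eps^{-2})$, Taylor's formula gives
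\begin{align*}
\nabla_i\Psi&=\chi\,\big(g(X)-g(X-J_i)\big)+(\nabla_i\chi)\,g(X-J_i)\\
&=\chi\,g'(X)J_i+O\big(\one_I(\rho J_i/\eps+|\nabla_i\chi|)\big).
\end{align*}
Moreover,
\[
\sigma_i\nabla_i\Psi-\nabla_i(Z\Psi)=(\sigma_i-Z)\nabla_i\Psi-(\nabla_iZ)\,\Psi(C\setminus\{i\}).
\]
Sum this identity over $L$. The terms containing $g'(X)$ cancel by~\eqref{eq:cancel}. Using~(ii) and the bound on $Z$, we find
\[
\sum_{i\in L}\big(\sigma_i\nabla_i\Psi-\nabla_i(Z\Psi)\big)=O\Big(\one_I\Big(\frac\rho\eps\sum_{i\in L}J_i+\Gamma\Big)\Big).
\]
By parts (a) and (b) of Lemma~\ref{lem:window}, integration gives
\[
\sum_{i\in L}\sigma_iSh_i(\Psi)=\sum_{i\in L}Sh_i(Z\Psi)+O(\rho+\beta^2).
\]
Finally, $\Psi(\emptyset)=0$ because $0\notin I$, and $\Psi(V)=0$ by~(i) at $t=0$. So~\eqref{eq:basic} and~\eqref{eq:H} give
\[
\sum_{i\in L}Sh_i(Z\Psi)=-\sum_{i\in H}Sh_i(Z\Psi)=O(\rho).
\]
As $\beta^2\le\rho$ and the signs were arbitrary, $\sum_{i\in L}|Sh_i(\Psi)|=O(\rho)$. Together with~\eqref{eq:H}, this proves the lemma.
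\end{proof}

\end{document}
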